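# On Finding a Subset of Vacant Frequencies from Few Time-Domain Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many nonadaptive time-domain samples are needed to find $L$ vacant frequencies among $N$, when at most $K$ are active. The active tones may lie anywhere and may differ arbitrarily in power, but their amplitudes are assumed to be randomly faded. We show that half of the band can be found from $O(K)$ consecutive noisy samples, with no dependence on $N$, on the spacing of the tones, or on their dynamic range. Locating the tones in noise takes order $K\log(N/K)$ samples. More generally, for prime-power $N$ and Rayleigh fading, keeping the power of the missed tones below $\gamma\le1$ times the noise power takes
$$\Theta\Big(K+\frac K\gamma\log\frac N{N-L}\Big)$$
samples, provided $L\ge16N/K$ and $N-L$ exceeds a large constant times $K/\gamma$. When the active set is random and sparse, the powers are arbitrary and there is no noise, a fraction $\alpha$ of the band can be found below the Landau rate. We prove that no sampling pattern does asymptotically better than $K(1-\alpha)/\log(1/\alpha)$ samples, and that this number is attained when $N$ has suitable divisors.

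## I. Introduction

A secondary user in a cognitive radio network needs some frequencies on which nobody else is transmitting. It does not need to know where the other transmitters are. Sharma and Murthy [1] formalized this as *inactive subset recovery*: among $N$ variables, of which $K$ are active, find $L$ inactive ones. For noiseless group testing they obtained order $K$ tests when $L$ is a fixed fraction of $N$. Their Fano-type lower bound involves $\log\big[\binom NK/\binom{N-L}K\big]$, which is about $K\log\frac N{N-L}$ when $K\ll N-L$.

The analysis in [1] assumes independent measurement entries. A radio instead observes samples of one waveform, and every sample contains every tone with the same gain. In a short record, a strong tone leaks across the band and hides weaker ones. Tones closer than the resolution of the record can also cancel each other. This paper asks whether the saving from direct search survives these effects.

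*Related work:* Group tests for spectrum hole search were proposed in [2], and one-sided recovery in group testing was studied further in [3]. Yoo et al. [4] find zeros of a sparse vector by thresholding correlations, with guarantees based on coherence.

The indirect route is to compute a sparse Fourier transform [5]–[10] and take a complement. Fixed filters that suppress leakage cost a logarithmic factor in samples [6]. Indyk and Kapralov [7] and Kapralov [8] reach $O(K\log N)$ samples, at polynomially bounded signal-to-noise ratio, by subtracting tones as they are located. These algorithms handle worst-case amplitudes and recover the signal, a task that requires $\Omega(K\log(N/K))$ measurements [11]. A bound of $O(K)$ is known for estimating the amplitudes when the support is *given* [8]. We know of no earlier $O(K)$ guarantee for finding vacant frequencies in noise that is uniform over the locations and powers of the tones.

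Our decoder is the MUSIC algorithm [12], applied to a Hankel matrix as in [13]. Its usual analysis bounds the error in the estimated frequencies and depends on their separation. Data-dependent filters have been used for denoising without separation [14], [15]. Our comparison of two filters is in that spirit, and the trace identity that we use appears in [15].

Without noise, Landau's theorem [16] identifies the measure of the spectrum as the least sampling rate for stable reconstruction. The discrete counterpart is $K$ samples, and $K+1$ suffice for generic amplitudes even if the support is unknown [17]. Aliasing by subsampling is a standard tool [18]. Our converse below this rate combines the area theorem for erasure codes [19] with a classical inequality for monotone events [20].

The contributions are the following.

1. With $O(K)$ consecutive samples, MUSIC declares half of the band vacant. Under fading, its bound on the probability of missing each active tone is, up to a constant, the one attainable if that tone were alone (Theorem 1). A version holds for narrowband Gaussian signals (Theorem 2).
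2. With random dilations, the same decoder finds all but a small fraction of the band (Theorem 3). A matching converse (Theorem 4) gives the sample complexity up to absolute constants, in the range stated in the abstract (Corollary 1).
3. For a random active set without noise, we give a lower bound for all sampling patterns and attain it when $N$ has suitable divisors (Theorem 5). For small $L/N$, order $K/\log(N/L)$ samples remain necessary even when all powers are equal and known (Theorem 6).

The main idea concerns a single amplitude. If everything else is held fixed, the values of that amplitude for which MUSIC overlooks the tone form a set of small diameter. Nearby tones can move this set far from zero, which is why amplitudes and frequencies cannot be estimated. They cannot enlarge it beyond a bound set by the noise, so a faded amplitude rarely falls inside it.

Section II sets up the problem. Sections III and IV give the upper and lower bounds, and Section V treats random active sets. Proofs are in Section VI, and Section VII concludes.

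**Notation:** $\mathbb T=\mathbb R/\mathbb Z$ and $\chi(x)=\exp(2\pi\mathrm ix)$. The singular values of a matrix are $s_1\ge s_2\ge\cdots$, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. $\mathcal{CN}$ denotes the circular complex Gaussian law. We put $\nu=N/\varphi(N)$, where $\varphi$ is Euler's function, so that $\nu\le2$ for prime powers. Logarithms are natural unless a base is shown.

## II. Problem Setup

Let $S\subset\mathbb T$ be an unknown active set with $|S|\le K$. The signal is
$$y(t)=\sum_{\theta\in S}a_\theta\,\chi(\theta t)+w(t),\qquad t\in\mathbb Z.\tag{1}$$
Write $P_\theta=\mathbb E|a_\theta|^2\in(0,\infty)$. We make two assumptions.

- **(A1) Fading.** Given $w$ and the other amplitudes, $a_\theta$ has a density on $\mathbb C$ bounded by $\kappa/(\pi P_\theta)$.
- **(A2) Noise.** $\mathbb E|w(t)|^2\le\sigma^2$ for every $t$.

By *Rayleigh fading* we mean that the $a_\theta\sim\mathcal{CN}(0,P_\theta)$ are independent of each other and of $w$. Then $\kappa=1$. Independent Rician fading with factor $F$ gives $\kappa=1+F$. The noise may be colored and non-Gaussian. Our decoders do not use $\sigma$ or the powers.

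In the *grid model*, the frequencies are $f/N$ with $f\in\mathbb Z_N$, we identify $f/N$ with $f$, and $t$ ranges over $\mathbb Z_N$.

A *scheme* chooses a set $\Omega$ of at most $M$ times, possibly at random but independently of the signal. It reads $y$ on $\Omega$ and declares a set $H$ of frequencies vacant. The *interference* on $H$ is
$$\mathcal I(H)=\sum_{\theta\in S\cap H}P_\theta .$$
In the grid model, let $M^*(N,K,L,\gamma)$ be the least $M$ for which some scheme achieves
$$\mathbb P\big(|H|\ge L\ \text{ and }\ \mathcal I(H)\le\gamma\sigma^2\big)\ge\tfrac34\tag{2}$$
under Rayleigh fading, for every $S$, all powers, and every noise satisfying (A2). When $\sigma=0$, the event in (2) requires $H\cap S=\emptyset$, which is the criterion of [1].

## III. Sufficient Number of Observations

### A. Decoding Scheme 1: Consecutive Samples

Fix integers $r<n$, and let $v(\theta)=(\chi(k\theta))_{0\le k<n}$.

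1. Read $y(0),\dots,y(2n-2)$ and form the matrix $Y=(y(k+l))_{0\le k,l<n}$.
2. Let $\Pi$ be the projector onto $r$ leading left singular vectors of $Y$, with ties broken by a fixed measurable rule. Put $\ell(\theta)=\|\Pi v(\theta)\|^2/n$.
3. Output $H=\{\theta:\ell(\theta)\le1/2\}$.

**Theorem 1.** *Let $2K\le r<n$.*

*(a) For every input, $H$ is a union of at most $n$ closed arcs of total length at least $1-2r/n$. If $n\le N$, it contains at least $(1-2r/n)N$ of the points $f/N$.*

*(b) Under (A1) and (A2), every $\theta\in S$ satisfies*
$$\mathbb P(\theta\in H)\le\frac{8\kappa\sigma^2}{rP_\theta}.\tag{3}$$
*In particular, $\mathbb E\,\mathcal I(H)\le8\kappa K\sigma^2/r$.*

*Proof:* See Section VI-A.

Several consequences are worth noting.

(a) With $r=2K$ and $n=4r$, the scheme uses $16K-1$ samples. It returns half of the band, including a contiguous hole of width at least $1/(16K)$, and $\mathbb E\,\mathcal I(H)\le4\kappa\sigma^2$. Equally spaced tones leave no hole wider than $1/K$.

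(b) Summing (3) over $S$ bounds the probability that $H$ contains any active tone.

(c) With $n=4r$, the bound (3) is at most $64\kappa\sigma^2/(MP_\theta)$. Now consider a lone Rayleigh tone of known frequency in white Gaussian noise. By Lemma 2 below, a test that declares vacancy with probability $1/2$ in the absence of the tone misses it with probability at least $1/(2+2MP_\theta/\sigma^2)$. In this sense the other $K-1$ tones cost only a constant factor.

(d) Some randomness in the amplitudes is necessary here. Two tones with amplitudes $a$ and $-a$ and sufficiently close frequencies are invisible in a fixed record, however large $a$ is. Random phases alone are enough if two independent records are available; see the remark in Section VI-A.

Primary users usually occupy channels of positive width. The next result covers this case.

**Theorem 2.** *In (1), replace each $a_\theta$ by a stationary circular complex Gaussian process $b_\theta(t)$ of power $P_\theta$ with spectrum in $[-\Delta,\Delta]$. Assume that these processes and $w$ are independent, and that (A2) holds. Let $P_{\rm tot}=\sum_\theta P_\theta$ and $\xi=4\pi n\Delta\le1/4$. If $d\ge1$ is an integer and $2dK\le r<n$, then every $\theta\in S$ satisfies*
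$$\mathbb P(\theta\in H)\le\frac{1500\,(\sigma^2+P_{\rm tot}\,\xi^{2d})}{rP_\theta}.$$

*Proof:* See Section VI-B.

For example, take $N$ channels of width $1/N$, with $K\le N^{1-c}$ and $P_{\rm tot}\le N^A\sigma^2$ for fixed $c,A>0$. Choose $d=\lceil A/c\rceil$, $r=2dK$ and $n=4r$. For large $N$ we have $\xi\le N^{-c/2}$, so $P_{\rm tot}\xi^{2d}\le\sigma^2$. Thus $O_{c,A}(K)$ samples return half of the channels, with expected interference $O(\sigma^2)$.

### B. Decoding Scheme 2: Dilated Samples

To leave only a fraction $\epsilon$ of the band undeclared, Scheme 1 uses order $K/\epsilon$ samples. In the grid model, the random dilations of [5] reduce this to order $K\log(1/\epsilon)$. Fix integers $r$ and $J$, and let $n=\lceil2048\nu r\rceil$.

1. Draw $\tau_1,\dots,\tau_J$ independently and uniformly from the units of $\mathbb Z_N$.
2. In round $i$, apply Scheme 1 to the sequence $k\mapsto y(\tau_ik)$, obtaining a function $\ell_i$. Call $f$ *masked* in that round if $\ell_i(\tau_if/N)>1/2$.
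3. Output the set $H$ of frequencies masked in at most $J/2$ rounds.

**Theorem 3.** *In the grid model, let $r\ge2K$ and assume (A1) and (A2). Scheme 2 uses fewer than $2nJ$ samples and satisfies*
$$\mathbb E\,(N-|H|)\le64r+N2^{-J/2},\qquad \mathbb P(f\in H)\le\frac{16\kappa\sigma^2}{rP_f}\quad(f\in S).$$

*Proof:* See Section VI-C.

Each round requires one singular value decomposition and the evaluation of one trigonometric polynomial on the grid. We have not optimized the constants.

## IV. Necessary Number of Observations

The following bound applies to every sampling pattern and every decoder.

**Theorem 4.** *Let $K\le N/2$, $16N/K\le L<N$ and $\gamma>0$. Suppose that a scheme achieves (2) for all active sets and powers, under Rayleigh fading and white Gaussian noise of known variance $\sigma^2>0$. Then*
$$M\ge\max\Big\{K-\Big\lceil\frac{2N}L\Big\rceil,\ \ \frac{3LK}{16\gamma N},\ \ \frac K{3\gamma}\log_2\frac N{4(N-L)}\Big\}.\tag{4}$$

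*Proof:* See Section VI-D.

A condition such as $L\ge16N/K$ is needed, since a random guess succeeds when $LK/N$ is small. Combining the bounds gives the main result.

**Corollary 1.** *Let $N$ be a prime power, $0<\gamma\le1$, and $16N/K\le L\le N-2^{18}K/\gamma$. Then, up to absolute constant factors,*
$$M^*(N,K,L,\gamma)\asymp K+\frac K\gamma\log\frac N{N-L}.$$
*For general $N$ the lower bound is unchanged. The upper bound is unchanged when $L\le N/2$, and is otherwise multiplied by $\nu$.*

*Proof:* See Section VI-E.

Thus, for $L\ge N/2$ and fixed $\gamma$, time-domain samples attain the order $K\log\frac N{N-L}$ of the counting quantity in [1]. For $L$ a fixed fraction of $N$, direct search saves a factor of order $\log(N/K)$ over locating the tones.

## V. Finding Vacant Frequencies Below the Landau Rate

By the first term of (4), an adversarial active set forces almost $K$ samples even when $L/N$ is small. As in [1], we now average over the active set.

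Let each $f\in\mathbb Z_N$ be active independently with probability $p=1-e^{-\lambda}\in(0,1)$. In this section $K=pN$ is the mean number of active tones. Amplitudes are Rayleigh with powers $P_f>0$. An *error* occurs if $|H|<L$ or $H\cap S\ne\emptyset$. Define
$$\Phi(x)=\int_0^1x^s\,ds=\frac{1-x}{\log(1/x)},\qquad M_0(L)=N\lambda\,\Phi(L/N)=(N-L)\,\frac{\log\frac N{N-K}}{\log\frac NL}.$$
Note that $M_0(N-K)=K$, the Landau rate.

**Theorem 5.** *Assume that there is no noise, and let $0<\delta<1/4$.*

*(a) Let $L<N$ and $\lambda L\ge\delta^{-2}\log(1/\delta)$. A scheme whose error probability is at most $\delta$ for every choice of powers must have $M\ge(1-4\delta)M_0(L)$.*

*(b) Let $B$ divide $N$, and put $x=e^{-\lambda N/B}$. There is a deterministic scheme with at most $(1+\delta)M_0(xN)+1$ samples that finds $L=(1-\delta)xN$ vacant frequencies. For every choice of powers, its error probability is at most $1/(\delta^2Bx(1-x))$.*

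**Corollary 2.** *In the setting of Theorem 5, let $N=6^k$, $K\to\infty$, $K/N\to0$ and $L/N\to\alpha\in(0,1)$. The threshold for vanishing error probability is*
$$K\,\frac{1-\alpha}{\log(1/\alpha)}.$$
*That is, for each fixed $\eta>0$, $1+\eta$ times this number of samples suffices and $1-\eta$ times does not.*

*Proof:* See Section VI-F for both statements.

The converse in Theorem 5 uses some very weak tones. The next result shows that its order for small $L/N$ does not depend on them.

**Theorem 6.** *Let all powers be equal and known, and let the noise be white Gaussian with any variance $\sigma^2>0$. If $pL\ge8$ and the error probability is at most $1/4$, then*
$$M\ge\frac K{2e\log(eN/L)}.$$

*Proof:* See Section VI-G.

These results can be compared as follows; see also Table I.

(a) In the setting of Corollary 2, half of the band is found with about $0.72K$ samples, although the signal has about $K$ unknown amplitudes.

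(b) If $p$ is fixed and a fixed integer $m$ divides $N$, the two parts of Theorem 5 meet as $N\to\infty$ at $L/N=(1-p)^m$. The sampling rate there is $M/N=(1-(1-p)^m)/m$.

(c) Unrestricted linear measurements can ignore all but $(1+o(1))\alpha N$ frequencies. The argument for Theorem 5(b) then shows that $(1+o(1))\alpha K$ measurements suffice in the setting of Corollary 2. With $M$ such measurements the fraction found is about $M/K$. With $M\ll K$ time samples it is exponentially small in $K/M$.

**Table I.** Observations needed for $L=\alpha N$, under the hypotheses of the cited statements.

| Active set | Observations | Number | Statement |
|---|---|---|---|
| Arbitrary | Noisy time samples | $\Theta\big(K+\frac K\gamma\log\frac1{1-\alpha}\big)$ | Corollary 1 |
| Random | Noiseless time samples | $(1+o(1))K\frac{1-\alpha}{\log(1/\alpha)}$ | Corollary 2 |
| Random, equal powers | Noisy time samples | at least $\frac K{2e\log(e/\alpha)}$ | Theorem 6 |
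| Random | Noiseless, any linear map | at most $(1+o(1))\alpha K$ | Item (c) |

## VI. Proofs of the Main Results

We use three lemmas. The first drives all the upper bounds in noise. The other two are standard and are proved in the Appendix.

**Lemma 1.** *Let $Y$ and $Y'$ be complex symmetric $n\times n$ matrices, and let $v=v(\theta)$. Suppose that $Y'-Y=gV$, where $g\in\mathbb C$ and $\|V-vv^{\mathsf T}\|\le n\xi$. If steps 2 and 3 of Scheme 1 declare $\theta$ vacant for both $Y$ and $Y'$, then*
$$(1-2\xi)\,|g|\le\frac2n\big(s_{r+1}(Y)+s_{r+1}(Y')\big).$$

*Proof.* Put $h=(I-\Pi)v/\|(I-\Pi)v\|^2$. Then $h^*v=1$, and $\|h\|^2\le2/n$ because $\ell(\theta)\le1/2$. Since $h^*\Pi=0$, we also have $\|h^*Y\|\le s_{r+1}(Y)\|h\|$. Define $h'$ from $Y'$ in the same way.

Symmetry of $Y'$ gives $h^*Y'\overline{h'}=h'^*Y'\bar h$. Therefore
$$|h^*(Y'-Y)\overline{h'}|\le\big(s_{r+1}(Y)+s_{r+1}(Y')\big)\|h\|\,\|h'\|\le\frac2n\big(s_{r+1}(Y)+s_{r+1}(Y')\big).$$
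On the other hand, $h^*vv^{\mathsf T}\overline{h'}=1$, so $|h^*V\overline{h'}|\ge1-2\xi$. ∎

**Lemma 2.** *Let $\Sigma\succ0$ and $Pu^*\Sigma^{-1}u\le\rho$. If a randomized test accepts with probability $t_0$ under $\mathcal{CN}(0,\Sigma)$ and with probability $t_1$ under $\mathcal{CN}(0,\Sigma+Puu^*)$, then*
$$\frac{t_0}{1+\rho}\le t_1\le t_0^{1/(1+\rho)}.$$
*The same holds after averaging over side information that has the same law under both hypotheses, provided that the bound $\rho$ holds throughout.*

**Lemma 3** (see [20, Theorem 2.38]). *Let $\mathbb P_\mu$ include each element of a finite set independently with probability $1-e^{-\mu}$. If a family $\mathcal D$ is closed under taking subsets, then $\mathbb P_{s\mu}(\mathcal D)\ge\mathbb P_\mu(\mathcal D)^s$ for $0<s\le1$.*

### A. Proof of Theorem 1

Since $\int_{\mathbb T}v(\theta)v(\theta)^*d\theta=I$, the mean of $\ell$ is $\operatorname{tr}(\Pi)/n=r/n$. The same holds for the mean over the grid when $n\le N$. Markov's inequality gives both size bounds. The function $\ell-1/2$ is a real trigonometric polynomial of degree less than $n$. It is therefore identically zero or has at most $2n-2$ zeros, which bounds the number of arcs. This proves (a).

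For (b), fix $\theta\in S$ and condition on $w$ and all other amplitudes. Let $Y_g$ be the data matrix when $a_\theta=g$, and let $W$ be the Hankel matrix of the noise. Each tone contributes a multiple of a matrix $vv^{\mathsf T}$, so $Y_g-W$ has rank at most $K$ for every $g$. By Weyl's inequality and $r\ge2K$,
$$s_{r+1}(Y_g)\le s_{r-K+1}(W)\le\sqrt{2/r}\;\|W\|_F.\tag{5}$$

Let $E\subset\mathbb C$ be the set of $g$ for which $\theta\in H$. Lemma 1, with $\xi=0$, shows that $E$ has diameter at most $D$, where
$$D^2=\frac{32\,\|W\|_F^2}{n^2r}.$$
By the isodiametric inequality, $E$ has area at most $\pi D^2/4$. By (A1), its conditional probability is at most $\kappa D^2/(4P_\theta)$. Finally, (A2) gives $\mathbb E\|W\|_F^2\le n^2\sigma^2$, and (3) follows. ∎

*Remark.* Suppose instead that the magnitudes $|a_\theta|$ are fixed, and that two records are taken in which all phases are uniform and independent of each other and of the noise. A set of diameter $D$ covers at most a fraction $D/(2|a_\theta|)$ of the circle of radius $|a_\theta|$. By the Cauchy–Schwarz inequality, the tone lies in both outputs with probability at most $8\sigma^2/(r|a_\theta|^2)$. The intersection of the two outputs has length at least $1-4r/n$.

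### B. Proof of Theorem 2

Expand each $b_\theta(t)$ at $t=0$ into its Taylor polynomial of degree $d-1$ and a remainder. The polynomial multiplied by $\chi(\theta t)$ has a Hankel matrix of rank at most $d$. By the spectral representation, the remainder has variance at most $P_\theta\xi^{2d}$ for $0\le t\le2n$.

Let $R$ be the Hankel matrix of $w$ plus all the modulated remainders. By independence,
$$\mathbb E\|R\|_F^2\le n^2\tilde\sigma^2,\qquad \tilde\sigma^2=\sigma^2+P_{\rm tot}\xi^{2d}.$$

Fix $\theta\in S$. Write $b_\theta(t)=g\psi(t)+b'(t)$, where $g=b_\theta(0)\sim\mathcal{CN}(0,P_\theta)$, the function $\psi$ is the normalized covariance, and $b'$ is independent of $g$. Condition on everything except $g$.

The data matrix has the form $Y_g=Y_0+gV$. Since $|\psi(t)-1|\le\xi$, we have $\|V-vv^{\mathsf T}\|\le n\xi$. Similarly, $R=R_0+gR_1$ with $\|R_1\|_F\le n\xi^d$. Since $g$ is centered and independent of $R_0$, we have $\mathbb E\|R_0\|_F^2\le n^2\tilde\sigma^2$. The argument for (5), with rank $dK$, gives
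$$s_{r+1}(Y_g)\le\frac n8\big(\beta+\eta|g|\big),\qquad \beta=\frac8n\sqrt{\frac2r}\,\|R_0\|_F,\quad \eta=8\sqrt{\frac2r}\,\xi^d .$$
If $\eta>1/2$, then $\xi^{2d}/r>1/512$ and the claimed bound exceeds one. So assume $\eta\le1/2$.

Let $E$ be the set of $g$ for which $\theta\in H$. If $E$ is nonempty, let $g_0$ be a point of least modulus in its closure. Lemma 1 and $\xi\le1/4$ give, for all $g\in E$,
$$|g-g_0|\le\beta+\tfrac\eta2(|g|+|g_0|)\le\beta+\eta|g_0|+\tfrac12|g-g_0|.$$
So $E$ lies in the disc of radius $2\beta+2\eta|g_0|$ about $g_0$. On $E$, the density of $g$ is at most $e^{-|g_0|^2/P_\theta}/(\pi P_\theta)$. The conditional probability of $E$ is therefore at most
$$\frac{8\beta^2+8\eta^2|g_0|^2}{P_\theta}\,e^{-|g_0|^2/P_\theta}\le\frac{8\beta^2}{P_\theta}+\frac{8\eta^2}e .$$
Its expectation is at most $1024\,\tilde\sigma^2/(rP_\theta)+377\,\xi^{2d}/r$. Since $P_\theta\xi^{2d}\le\tilde\sigma^2$, the theorem follows. ∎

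### C. Proof of Theorem 3

Given $\tau_i$, the sequence $y(\tau_ik)$ has the form (1), with frequencies $\tau_if/N$. By Theorem 1, an active $f$ is unmasked in a given round with probability at most $8\kappa\sigma^2/(rP_f)$. Markov's inequality for the number of such rounds gives the second assertion.

For the first assertion, condition on the entire signal $y$. The rounds are then independent. Let $q_f$ be the probability that $f$ is masked in one round. We claim that fewer than $64r$ frequencies have $q_f>1/8$.

Take any set $Q$ of $64r$ frequencies. Call $f\in Q$ *crowded* if $\tau(f-f')/N$ is at distance less than $1/n$ from an integer for some other $f'\in Q$. If $f-f'$ has order $m>1$ in $\mathbb Z_N$, then $\tau(f-f')/N$ is uniform on the $\varphi(m)$ reduced fractions with denominator $m$. At most $2m/n$ of these are that close to an integer. Since $m/\varphi(m)\le\nu$, each $f$ is crowded with probability at most $64r\cdot2\nu/n\le1/16$.

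The uncrowded points $\tau f/N$ are $1/n$-separated. For such a set of points, the large sieve inequality [21] states that $\sum_\theta|z^*v(\theta)|^2\le2n\|z\|^2$ for every $z\in\mathbb C^n$. Summing over an orthonormal basis of the range of $\Pi$ shows that the values of $\ell$ at these points add up to at most $2r$. This holds however $\Pi$ depends on $\tau$. Hence at most $4r=|Q|/16$ uncrowded frequencies are masked.

The average of $q_f$ over $Q$ is therefore at most $1/8$, which proves the claim. A frequency with $q_f\le1/8$ is masked in more than $J/2$ rounds with probability at most $2^J8^{-J/2}=2^{-J/2}$. Summing over $f$ finishes the proof. ∎

### D. Proof of Theorem 4

Write $u_f=(\chi(ft/N))_{t\in\Omega}$. In each of the three steps we draw a random set $S'$ and a uniformly random further frequency $f$, all with power $P$. Under $\mathbb P_0$ the tone $f$ is absent, and under $\mathbb P_1$ it is present. We use the following facts.

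- Given $(\Omega,S',f)$, Lemma 2 applies with $u=u_f$ and $\rho=MP/\sigma^2$, since $\Sigma\succeq\sigma^2I$.
- Under $\mathbb P_0$, $f$ is independent of $H$ given $S'$.
- Under $\mathbb P_1$, $f$ is uniform on $S'\cup\{f\}$ given this set and $H$.

"Success" means the event in (2).

*Third term.* Let $S'$ be a uniform $(K-1)$-subset and $P=3\gamma\sigma^2/K$. On success, $H$ contains at most $K/3$ active tones. Consider the event $\{f\notin H,\ |H|\ge L\}$. Its probabilities satisfy
$$t_0\le\frac{2(N-L)}N,\qquad t_1\ge\frac34\cdot\frac23=\frac12 .$$
Lemma 2 gives $1+\rho\ge\log_2\frac N{2(N-L)}$. Since $\rho=3\gamma M/K$, this is the third term.

*Second term.* Keep the same $S'$. Put $k=LK/(16N)$, so that $1\le k\le L/32$, and let $P=\gamma\sigma^2/k$. On success, $H$ contains at most $k$ active tones. Consider the event $\{f\in H,\ |H\cap S'|\le k\}$. Then
$$t_0\ge\frac34\cdot\frac{L-k}N\ge\frac L{2N},\qquad t_1\le\frac{k+1}K\le\frac L{8N}.$$
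Lemma 2 gives $\rho\ge3$, that is, $M\ge3k/\gamma$.

*First term.* Let $k=\lceil2N/L\rceil$, and suppose that $M\le K-k$. Under both hypotheses, activate the frequencies $S_0=\{0,\dots,K-k-1\}$ with a common power $P'\ge P=2\gamma\sigma^2$. Draw $S'$, of size $k-1$, and $f$ from outside $S_0$. On success, $H$ contains no active tone. For the event $\{f\in H,\ H\cap S'=\emptyset\}$,
$$t_0\ge\frac{3L}{4N},\qquad t_1\le\frac1k\le\frac L{2N}.$$
The columns $u_j$, $j\in S_0$, form a Vandermonde matrix of full row rank for every $\Omega$. There are finitely many $\Omega$, so $Pu_f^*\Sigma^{-1}u_f\to0$ uniformly as $P'\to\infty$. For large $P'$ this contradicts Lemma 2. ∎

### E. Proof of Corollary 1

Put $\epsilon=(N-L)/N$. The first term of (4) is at least $3K/4$. If $\epsilon\le1/16$, the third term is at least $\frac K{6\gamma}\log_2(1/\epsilon)$. Otherwise $\log(1/\epsilon)\le3L/N$, and the second term is at least $\frac K{16\gamma}\log(1/\epsilon)$. This proves the lower bound.

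If $L\le N/2$, use Scheme 1 with $r=2K+\lceil64LK/(\gamma N)\rceil$ and $n=4r\le N$. It returns at least $N/2$ grid points. Output a uniformly random $L$-subset of them. The expected interference is at most $(2L/N)\cdot8K\sigma^2/r\le\gamma\sigma^2/4$, so (2) holds. The number of samples is $O(K+LK/(\gamma N))$, and $L/N\le\log(1/\epsilon)$.

If $L>N/2$, use Scheme 2 with $r=\lceil128K/\gamma\rceil$ and $J=\lceil2\log_2(16/\epsilon)\rceil$. Then
$$\mathbb E(N-|H|)\le\frac{N-L}8,\qquad \mathbb E\,\mathcal I(H)\le\frac{\gamma\sigma^2}8 .$$
Markov's inequality gives (2), with $O(\nu(K/\gamma)\log(1/\epsilon))$ samples. ∎

### F. Proofs of Theorem 5 and Corollary 2

*Part (a).* Fix $\Omega$. For $T\subset\mathbb Z_N$, let $\operatorname{cl}(T)$ be the set of $f$ such that $u_f$ lies in the span of $\{u_j:j\in T\}$. We have $u_{f+1}=Du_f$ for a fixed diagonal unitary matrix $D$. Hence
$$G(\mu)=\mathbb P_\mu\big(f\notin\operatorname{cl}(T)\big)$$
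does not depend on $f$.

Let the frequencies enter $T$ at independent exponential times of mean one. The dimension of the span grows by one exactly when a frequency outside $\operatorname{cl}(T)$ enters. So its expectation has derivative $NG(\mu)$ at time $\mu$. The dimension never exceeds $M$, and the event defining $G$ is closed under taking subsets. Lemma 3 gives
$$M\ge N\mu\int_0^1G(s\mu)\,ds\ge N\mu\,\Phi\big(G(\mu)\big).\tag{6}$$

We next show that a decoder can use few frequencies in the closure. Put $\mu=(1-\delta)\lambda$. Write $S=S_1\cup S_2$, with $S_1\sim\mathbb P_\mu$ and $S_2\sim\mathbb P_{\delta\lambda}$ independent. Give the tones of $S_1$ power $1$, and the other active tones power $\eta$. This law arises from choosing the powers i.i.d. and independently of $S$, so the error probability is at most $\delta$.

Let $S_3=S_2\cap(\operatorname{cl}(S_1)\setminus S_1)$. The tones in $S_3$ shift the data by a vector in the span of $\{u_j:j\in S_1\}$. On this span, the strong tones have a nondegenerate Gaussian law. Removing the tones in $S_3$ therefore changes the law of the data by a total variation distance that tends to zero with $\eta$. The convergence is uniform, because there are finitely many triples $(\Omega,S_1,S_2)$.

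Let $\tilde H$ be the output after this removal. Given $(\Omega,S_1)$, it is independent of $S_3$. Put $Z=N-|\operatorname{cl}(S_1)|$. Suppose that $Z\le(1-\delta)L$, $|\tilde H|\ge L$ and $\tilde H\cap S_1=\emptyset$. Then $\tilde H$ has at least $\delta L$ elements in $\operatorname{cl}(S_1)\setminus S_1$. It avoids $S_3$ with probability at most $e^{-\delta^2\lambda L}\le\delta$. Letting $\eta\to0$, we obtain
$$\mathbb P\big(Z>(1-\delta)L\big)\ge1-2\delta .$$

Thus $\mathbb EZ\ge(1-3\delta)L$, and some $\Omega$ has $G(\mu)\ge(1-3\delta)L/N$. The function $\Phi$ is increasing, and $\Phi(cx)\ge c\,\Phi(x)$ for $0\le c\le1$. By (6), $M\ge(1-\delta)(1-3\delta)M_0(L)\ge(1-4\delta)M_0(L)$.

*Part (b).* Let $M=\min\{B,\lfloor(1+\delta)B(1-x)\rfloor+1\}$, and note that $B(1-x)=M_0(xN)$. Read the samples
$$y(kN/B)=\sum_{b\in\mathbb Z_B}c_b\,\chi(bk/B),\quad 0\le k<M,\qquad c_b=\sum_{f\in S,\ f\equiv b\ (\mathrm{mod}\ B)}a_f .$$
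Let $U$ be the set of occupied residue classes. Then $|U|$ is binomial with parameters $B$ and $1-x$. Given $S$, the vector $(c_b)_{b\in U}$ has a density.

If $M=B$, Fourier inversion recovers $U$ almost surely. Otherwise, decode $U$ as the smallest set of columns whose span contains the data, as in [17]. Suppose that $|U|<M$. Any $M$ columns of this Vandermonde matrix are independent. So if $|U'|<M$ and $U'\not\supseteq U$, the span of $U'$ does not contain the span of $U$, and almost surely it does not contain the data. Hence $U$ is recovered almost surely.

Output all frequencies whose classes lie outside $U$. An error requires $|U|>(1+\delta)B(1-x)$ or $B-|U|<(1-\delta)Bx$. By Chebyshev's inequality, these events have total probability at most $1/(\delta^2Bx(1-x))$. ∎

*Corollary 2.* Here $N\lambda\sim K$, so necessity follows from part (a). For sufficiency, fix $x^*\in(\alpha,1)$ and let $B^*=N\lambda/\log(1/x^*)$. Both $B^*$ and $N/B^*$ tend to infinity. The integers $j\in[0,k]$ with $1\le B^*3^{-j}\le2^k$ therefore form an interval whose length tends to infinity.

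Since $\log_23$ is irrational, one of them puts $\log_2(B^*3^{-j})$ within $o(1)$ of an integer $i\in[0,k]$. Then $B=2^i3^j$ divides $N$, and $B\sim B^*$. Apply part (b) with $x^*$ close to $\alpha$ and $\delta$ small enough that $(1-\delta)x^*>\alpha$. ∎

### G. Proof of Theorem 6

Fix $\Omega$, let $P$ be the common power, and define
$$\Sigma_T=\sigma^2I+P\sum_{j\in T}u_ju_j^*,\qquad \rho_f=Pu_f^*\Sigma_{S\setminus\{f\}}^{-1}u_f,\qquad G(\mu)=\mathbb P_\mu(\rho_f>1).$$
As before, $G$ does not depend on $f$. The event $\{\rho_f>1\}$ is closed under taking subsets of $S$, and it is independent of whether $f\in S$. By the Sherman–Morrison formula,
$$\sum_{f\in S}\frac{\rho_f}{1+\rho_f}=\operatorname{tr}\big(I-\sigma^2\Sigma_S^{-1}\big)\le M .$$
Taking expectations gives $N(1-e^{-\mu})G(\mu)\le2M$ for all $\mu$.

If $2eM>K$, there is nothing to prove. Otherwise choose $\mu\le\lambda$ with $N(1-e^{-\mu})=2eM$. Then $G(\mu)\le1/e$, and concavity gives $\lambda/\mu\ge K/(2eM)$. By Lemma 3,
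$$G(\lambda)\le e^{-K/(2eM)}.\tag{7}$$
If $M=0$, then $G=0$, and we read the right side as zero.

Let $T_f$ be the indicator of the event $\{f\in H,\ H\cap(S\setminus\{f\})=\emptyset,\ \rho_f\le1\}$. At most one active $f$ has $T_f=1$, so $\sum_f\mathbb E[T_f\mid f\in S]\le1/p$. Lemma 2, applied given $\Omega$ and $S\setminus\{f\}$, yields $\sum_f\mathbb E[T_f\mid f\notin S]\le2/p\le L/4$.

When there is no error, every $f\in H$ is inactive and has either $T_f=1$ or $\rho_f>1$. Using (7), which holds for every $\Omega$, we get
$$\tfrac34L\le\tfrac14L+Ne^{-K/(2eM)}.$$
Hence $K/(2eM)\le\log(2N/L)$, which proves the theorem. ∎

## VII. Conclusions

Under fading, the advantage of searching directly for inactive variables survives the passage from group tests to time-domain samples. A constant fraction of the band costs $\Theta(K)$ samples, whatever the spacing and powers of the tones. For prime-power $N$, larger fractions cost the order suggested by the counting bound, in the range of Corollary 1. For small fractions, the symmetry of time sampling sets a much higher limit than counting does. In the noiseless random model, that limit is exact when $N$ has suitable divisors.

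Three questions remain open. We do not know whether randomized sampling achieves $O(K)$ for worst-case amplitudes. Our lower bounds do not cover adaptive sampling. Finally, the decoder that attains the exact constant in Theorem 5 uses exhaustive search.

## Appendix

### A. Proof of Lemma 2

Put $\rho_0=Pu^*\Sigma^{-1}u\le\rho$, which we may assume is positive, and let $Z=|u^*\Sigma^{-1}y|^2/(u^*\Sigma^{-1}u)$. The likelihood ratio is
$$\frac1{1+\rho_0}\exp\Big(\frac{\rho_0Z}{1+\rho_0}\Big)\ge\frac1{1+\rho},$$
which gives the lower bound.

The variable $Z$ is exponential, with mean $1$ under the first law and mean $1+\rho_0$ under the second. The Neyman–Pearson lemma gives $t_1\le t_0^{1/(1+\rho_0)}\le t_0^{1/(1+\rho)}$. Both bounds survive averaging, by linearity and by concavity respectively. ∎

### B. Proof of Lemma 3

We use induction on the size of the ground set, the empty case being trivial. Put $q=e^{-\mu}$. Let $a\ge b$ be the $\mathbb P_\mu$-probabilities of $\mathcal D$ given that the last element is absent and present, respectively. Concavity of $x^s$ gives
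$$\big(b+q(a-b)\big)^s-b^s\le\big(qb+q(a-b)\big)^s-(qb)^s=q^s(a^s-b^s).$$
Thus $\mathbb P_\mu(\mathcal D)^s\le q^sa^s+(1-q^s)b^s$. By the induction hypothesis, the right side is at most $\mathbb P_{s\mu}(\mathcal D)$. ∎
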